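# Diverse Matroid Bases on a Conflict Graph: A 0.836-Approximation of the Minimum Expected Hamming Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsuoka and Ito measure the diversity of $k$ random feasible sets by the smallest *expected* weighted Hamming distance between two of them. We ask what is achievable when only some pairs, the edges of a given conflict graph, have to be far apart. For the realized minimum distance this problem contains graph coloring and admits no positive approximation ratio unless P = NP. For the minimum expected distance, we give a polynomial-time $0.836$-approximation for the bases or independent sets of any matroid, with any nonnegative weights and any conflict graph. Already on a three-element matroid, a ratio of $0.836009$ would improve the best known algorithm for Max-3-Cut on 3-colorable graphs. For families described by totally unimodular systems, including bipartite matchings, we obtain the ratio $3/4-\varepsilon$.

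**Keywords:** Diverse solutions; Hamming distance; Matroid; Vector coloring

## 1. Introduction

Diverse solutions are often handed to different users, and only some users interfere with each other. Neighboring sites may need different spanning trees, and overlapping shifts may need different assignments. Other pairs can share a solution at no cost. Requiring all pairs to differ is then too strong: it is impossible as soon as the users outnumber the feasible solutions.

Matsuoka and Ito (2023) bound the *minimum over all pairs of the expected distance*. We study this quantity when the minimum ranges over the edges of a graph.

Let $V$ be a set of size $n$, let $w\colon V\to\mathbb{Q}_{\ge0}$, and let $d_w(X,Y)=\sum_{v\in X\triangle Y}w(v)$. For a nonempty family $\mathcal S\subseteq2^V$, let $P$ be the convex hull of its incidence vectors.

**Problem 1** *Given $V$, $w$, an implicit description of $\mathcal S$, and a simple graph $H=([k],E)$ with $E\neq\emptyset$, sample $(S_1,\dots,S_k)\in\mathcal S^k$ so as to maximize $\min_{ij\in E}\mathbb E\,d_w(S_i,S_j)$.*

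We denote by $\Lambda$ the optimum over all distributions on $\mathcal S^k$. It is at least the optimum over deterministic choices. Our contributions are the following.

- If $\mathcal S$ consists of the bases or the independent sets of a matroid given by an independence oracle, we achieve $0.836\,\Lambda$ in polynomial time (Theorem 1). The proof also shows that, up to this factor, $\Lambda$ depends on $H$ only through its vector chromatic number.
- If $\mathcal S$ is given by a totally unimodular system, we achieve $(3/4-\varepsilon)\Lambda$ (Theorem 8).
- A ratio $\alpha$ for Problem 1 on a three-element matroid gives the ratio $\alpha$ for Max-3-Cut on 3-colorable graphs (Theorem 11). The best ratio known for that problem is $\alpha_3=0.836008\ldots$.
- For unit weights and uniformly dense matroids, we achieve $0.836$ for any nonnegative weighted *sum* of pairwise distances (Theorem 10). Under the Unique Games Conjecture, this ratio is optimal up to $10^{-5}$.

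### 1.1. Problem Categories

**Pairs.** The usual setting is $H=K_k$. We allow any graph.

**Objective function.** One can maximize the realized minimum distance, the minimum expected distance, or the sum of the distances. For $H=K_k$ the last two are equivalent, because randomly permuting the sets makes all expectations equal. This argument is unavailable for a general graph.

### 1.2. Why This Setting Is of Interest

With a conflict graph the realized minimum cannot be approximated (Theorem 11), so taking expectations changes the complexity of the problem.

Problem 1 is also a cut problem whose colors are exponentially many and overlap to different degrees. Known rounding methods for Max-$q$-Cut treat $q$ interchangeable colors. In a matroid, one element may behave like one color out of two and another like one color out of a hundred, and a single base must serve both. We arrange bases around a circle so that each element occupies an arc of the length that suits it. One random angle per vertex of $H$ then rounds all elements at once.

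### 1.3. Related Works

For $H=K_k$, Matsuoka and Ito (2023) obtain half of the deterministic optimum, up to an additive error, from an exact optimization oracle. For matroid bases, the max-sum algorithms of Hanaka et al. (2021, 2022) followed by a random permutation solve the case $H=K_k$ exactly. Our contribution therefore concerns other graphs. For the realized minimum with $H=K_k$ and unit weights, Goswami et al. (2026) give a $1/6$-approximation for matroid bases.

When $\mathcal S$ has two members, Problem 1 is fractional cut covering. Šámal (2015) relates it to the vector chromatic number of Karger et al. (1998), and Benedetto Proença et al. (2023) approximate its weighted version with the ratio $0.878$ of Goemans and Williamson (1995). When $\mathcal S$ consists of $q$ singletons of equal weight, Problem 1 is a fractional form of Max-$q$-Cut (Frieze and Jerrum, 1997). The ratio $\alpha_3$ for $q=3$ is due to Goemans and Williamson (2004) and de Klerk et al. (2004). Heilman (2026) shows that it is optimal on general graphs under the Unique Games Conjecture. We know of no earlier result on Problem 1 for general matroids and general graphs.

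We use three existing ideas: the spectral dual of vector coloring (Galtman, 2000; Bilu, 2006), rounding by a random angle (Goemans and Williamson, 2004; Newman, 2018), and the circular arrangement of matroids (van den Heuvel and Thomassé, 2012). The original proof of the last result gives no polynomial time bound, so we include a constructive proof in the spirit of auction algorithms.

### 1.4. Organization

Section 2 contains the algorithm, its analysis, the totally unimodular case, and applications. Section 3 treats hardness, and Section 4 lists open questions.

## 2. Algorithm

Let $s^*$ be the largest $s$ for which there are unit vectors $u_1,\dots,u_k$ with $\langle u_i,u_j\rangle\le-s$ for all $ij\in E$. Then $0<s^*\le1$, and $1+1/s^*$ is the vector chromatic number of $H$. For $s,p\in[0,1]$, define

$$U_s(p)=\min\{2p,\;2(1-p),\;2(1+s)p(1-p)\},\qquad R(s)=\max_{x\in P}\sum_{v\in V}w(v)U_s(x_v).$$

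A *cyclic list for* $m\in\mathbb Z^V$ is a sequence $B_0,\dots,B_{N-1}\in\mathcal S$ in which each $v$ belongs to exactly $m_v$ sets, and these sets are cyclically consecutive.

Algorithm 1 is stated for the bases of a matroid with rank function $\operatorname{rk}$. As is customary, we assume exact real arithmetic and Gaussian sampling in the rounding step.

---

**Algorithm 1** (input: a matroid, $w$, $H$, and $\varepsilon\in(0,1)$)

1. By semidefinite programming, find a rational $s\ge\max\{0,s^*-\varepsilon/2\}$ and unit vectors $u_i\in\mathbb R^k$ with $\langle u_i,u_j\rangle\le-s$ for all $ij\in E$.
2. Let $N=2\lceil2/\varepsilon\rceil$. Find $m\in\mathbb Z^V$ with $m/N\in P$ that maximizes $\sum_vw(v)U_s(m_v/N)$.
3. Compute a cyclic list $B_0,\dots,B_{N-1}$ for $m$ by Algorithm 2.
4. Draw independent standard Gaussian vectors $g,g'\in\mathbb R^k$. Let $\phi_i\in[0,2\pi)$ be the polar angle of $(\langle g,u_i\rangle,\langle g',u_i\rangle)$. Output $S_i=B_{\lfloor N\phi_i/(2\pi)\rfloor}$ for $i\in[k]$.

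---

Fix a linear order on $V$ for breaking ties. For $z\in\mathbb Z^V$ and $t\in\mathbb Z$, let $B_t(z)$ be the base found by the greedy algorithm when it scans $V$ in decreasing order of the key $\lfloor(z_v+t)/N\rfloor$. Let $L_v(z)$ be the number of $t\in\{0,\dots,N-1\}$ with $v\in B_t(z)$.

---

**Algorithm 2** (input: $N$ and $m\in\mathbb Z^V$ with $m/N\in P$)

1. Set $z=0$.
2. While some $v$ has $L_v(z)<m_v$, increase $z_v$ by one.
3. Output $B_0(z),\dots,B_{N-1}(z)$.

---

### 2.1. Approximation Performance

Put $A(u)=\arccos^2u$, and for $p\in[0,1]$ and $\sigma\in[-1,1]$ define

$$f(p,\sigma)=2p(1-p)+\frac{A(\sigma\cos2\pi p)-A(\sigma)}{2\pi^2}.$$

Further, let

$$h(p)=\frac{f\bigl(p,\,p/(1-p)\bigr)}{2p},\qquad \alpha^*=\inf_{0<p\le1/2}h(p).$$

**Theorem 1** *We have $\alpha^*>0.836$. For the bases of any matroid, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$, and its output satisfies*

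$$\min_{ij\in E}\mathbb E\,d_w(S_i,S_j)\ \ge\ (1-\varepsilon)\alpha^*R(s^*)\ \ge\ (1-\varepsilon)\alpha^*\Lambda .$$

*The same guarantee is achievable for the independent sets.*

A small constant $\varepsilon$ therefore gives the ratio $0.836$. Letting $\varepsilon\to0$ gives $\alpha^*R(s^*)\le\Lambda\le R(s^*)$, and $R(s^*)$ depends on $H$ only through its vector chromatic number.

The proof uses the following six lemmas.

**Lemma 2** *For every family $\mathcal S$, we have $\Lambda\le R(s^*)$.*

**Lemma 3** *The vector $m$ of Step 2 satisfies $\sum_vw(v)U_s(m_v/N)\ge(1-2/N)R(s)$.*

**Lemma 4** (constructive form of van den Heuvel and Thomassé, 2012) *Algorithm 2 stops after at most $n^2N$ increments and outputs a cyclic list for $m$.*

**Lemma 5** (Goemans and Williamson, 2004; Newman, 2018) *If Step 4 is applied to a cyclic list for $m$, then $\Pr[v\in S_i\triangle S_j]=f(m_v/N,-\langle u_i,u_j\rangle)$.*

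**Lemma 6** *Let $p\in[0,1]$. The function $f(p,\cdot)$ is nondecreasing on $[0,1]$, and $f(p,s)\ge\alpha^*U_s(p)$ for all $s\in[0,1]$.*

**Lemma 7** *We have $\alpha^*>0.836$.*

**Proof of Lemma 2.** Let $X$ range over the positive semidefinite matrices with unit diagonal, and let $a$ range over the probability distributions on $E$. The bilinear function $\sum_{ij\in E}a_{ij}X_{ij}$, minimized in $X$ and maximized in $a$, has a saddle point $(X^*,a)$ of value $-s^*$. In particular, $X^*_{ij}=-s^*$ whenever $a_{ij}>0$. Put $\nu_i=\frac12\sum_{j:\,ij\in E}a_{ij}$, so that $\sum_i\nu_i=1$.

Apply semidefinite duality to the minimization in $X$. It gives a matrix $M\succeq0$ with $MX^*=0$ whose off-diagonal entries are $a_{ij}/2$ on edges and $0$ elsewhere. The $(i,i)$ entry of $MX^*=0$ reads $M_{ii}=s^*\nu_i$. Hence $y^\top My\ge0$ yields

$$\sum_{ij\in E}a_{ij}(y_i-y_j)^2\le2(1+s^*)\sum_i\nu_iy_i^2\qquad(y\in\mathbb R^k).\tag{1}$$

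Take any distribution on $\mathcal S^k$, and put $x_v=\sum_i\nu_i\Pr[v\in S_i]$. Then $x\in P$. Fix $v$, let $\xi_i$ be the indicator of $v\in S_i$, and let $D_v=\sum_{ij\in E}a_{ij}\mathbb E|\xi_i-\xi_j|$.

Since $|\xi_i-\xi_j|\le\min\{\xi_i+\xi_j,\,2-\xi_i-\xi_j\}$, we have $D_v\le\min\{2x_v,2(1-x_v)\}$. Taking expectations in (1) with $y_i=\xi_i-x_v$ gives $D_v\le2(1+s^*)x_v(1-x_v)$. Thus $D_v\le U_{s^*}(x_v)$, and

$$\min_{ij\in E}\mathbb E\,d_w(S_i,S_j)\le\sum_{ij\in E}a_{ij}\mathbb E\,d_w(S_i,S_j)=\sum_vw(v)D_v\le R(s^*).\qquad\blacksquare$$

**Proof of Lemma 3.** Let $\bar U$ be the piecewise linear interpolation of the concave function $U_s$ at the multiples of $1/N$. The intersection of $N\cdot P$ with an integer box is an integral polytope (Schrijver, 2003). Hence $\sum_vw(v)\bar U(x_v)$ attains its maximum over $P$ at a point where $Nx$ is integral. It remains to show that $\bar U\ge(1-2/N)U_s$.

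By symmetry, let $0<p\le1/2$. Put $p'=\lceil Np\rceil/N$, which is at most $1/2$ because $N$ is even. By concavity of $\bar U$ and $\bar U(0)=0$,

$$\frac{\bar U(p)}p\ge\frac{U_s(p')}{p'}=2\min\{1,(1+s)(1-p')\}\ge\frac{1-p'}{1-p}\cdot\frac{U_s(p)}p\ge\Bigl(1-\frac2N\Bigr)\frac{U_s(p)}p.\qquad\blacksquare$$

**Proof of Lemma 4.** We have $B_{t+N}(z)=B_t(z)$. An element belongs to $B_t(z)$ exactly when it is not spanned by the elements scanned before it.

Unless $N$ divides $z_v+t+1$, the key of $v$ is the same at $t$ and $t+1$, and no other key decreases. The set of elements scanned before $v$ can then only grow, so $v\notin B_t(z)$ implies $v\notin B_{t+1}(z)$. Thus $v$ enters the base at most once per period. For every $z$, the bases containing $v$ are therefore cyclically consecutive.

Increasing $z_v$ by one raises the key of $v$ for one residue $t$ and changes no other key. So $L_v$ grows by at most one, and no other $L_u$ grows. The algorithm therefore maintains

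$$z_u>0\ \Longrightarrow\ L_u\le m_u.\tag{2}$$

We also have $L(V)=N\operatorname{rk}(V)=m(V)$ throughout.

Suppose that an element $v$ with $z_v\ge nN$ is selected. Since $L_v<m_v$, some $u$ has $L_u>m_u$, and $z_u=0$ by (2). Hence two consecutive values in the sorted list of entries of $z$, both in $[0,z_v]$, differ by at least $N$. Let $X$ be the set of elements above this gap. Then $v\in X$, and $z$ is positive on $X$.

For every $t$, all of $X$ is scanned before $V\setminus X$. It follows that $L(X)=N\operatorname{rk}(X)\ge m(X)$. This contradicts (2) and $L_v<m_v$.

Thus no entry of $z$ exceeds $nN$, which bounds the number of increments. At termination $L\ge m$ and $L(V)=m(V)$, so $L=m$. ∎

For the remaining lemmas, put $\psi(u)=\arccos(u)/\sqrt{1-u^2}$ on $(-1,1)$ and $\psi(1)=1$. Then

$$A'(u)=-2\psi(u),\qquad A''(u)=\frac{2(1-u\psi(u))}{1-u^2}.$$

The classical expansion $A(u)=\sum_{l\ge1}2^{l+1}(1-u)^l\big/\bigl(l^2\binom{2l}l\bigr)$ shows that $\psi$ and $A''$ are positive and decreasing. In particular, $\psi\ge1$.

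**Proof of Lemma 5.** Let $p=m_v/N$ and $r=\langle u_i,u_j\rangle$. The event $v\in S_i$ says that $\phi_i$ lies in a fixed arc of length $\theta=2\pi p$. By complementation we may assume $p\le1/2$. The cases $r=\pm1$ are immediate, so let $|r|<1$.

Let $\gamma\in(-\pi,\pi]$ be $\phi_j-\phi_i$ modulo $2\pi$. It is symmetric and independent of the uniform angle $\phi_i$. Lemma 8 of Goemans and Williamson (2004), in the form of Lemma 1 of Newman (2018), states that

$$\Pr[0\le\gamma<\delta]=\frac1{2\pi}\bigl(\delta+r\sin\delta\;\psi(-r\cos\delta)\bigr)\qquad(0\le\delta\le\pi).$$

Both angles therefore lie in the arc with probability

$$J=\frac{\mathbb E\max\{\theta-|\gamma|,0\}}{2\pi}=\frac1\pi\int_0^\theta\Pr[0\le\gamma<\delta]\,d\delta=p^2+\frac{A(-r)-A(-r\cos\theta)}{4\pi^2}.$$

Exactly one of them lies in it with probability $2(p-J)=f(p,-r)$. ∎

**Proof of Lemma 6.** By symmetry, let $0<p\le1/2$, and put $c=\cos2\pi p$. For $0<\sigma<1$,

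$$\pi^2\sigma\,\partial_\sigma f=\sigma\psi(\sigma)-\sigma c\,\psi(\sigma c).$$

This is nonnegative, because $u\psi(u)=\vartheta\cot\vartheta$ is increasing in $u=\cos\vartheta$. This proves the first claim.

If $s\ge p/(1-p)$, the first claim gives $f(p,s)\ge2p\,h(p)\ge\alpha^*U_s(p)$. If $s=0$, then $f(p,0)=U_0(p)$, and $\alpha^*\le h(1/3)<1$. It remains to treat $0<s<p/(1-p)$.

We show that $f(p,s)/(2p(1-p))$ is nondecreasing in $p\in(0,1/2]$. With $G(\theta)=A(s\cos\theta)-A(s)$, this means that $G(\theta)/(\theta(2\pi-\theta))$ is nondecreasing on $(0,\pi]$. We have $G'(\theta)=2s\sin\theta\,\psi(s\cos\theta)$. Since $\psi(s\cos\theta)$ increases with $\theta$, integration gives $G(\theta)\le2s(1-\cos\theta)\psi(s\cos\theta)$. For $\eta=\pi-\theta\in(0,\pi)$, it follows that

$$\frac{G'(\theta)}{G(\theta)}\ge\tan\frac\eta2=\sum_{l\ge1,\ l\text{ odd}}\frac{4\eta}{l^2\pi^2-\eta^2}\ge\frac{2\eta}{\pi^2-\eta^2}=\frac d{d\theta}\log\bigl(\theta(2\pi-\theta)\bigr).$$

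This is the required monotonicity. Applying it with $p_0=s/(1+s)<p$ gives

$$\frac{f(p,s)}{2p(1-p)}\ge\frac{f(p_0,s)}{2p_0(1-p_0)}=(1+s)h(p_0)\ge(1+s)\alpha^*.\qquad\blacksquare$$

**Proof of Lemma 7.** In this proof, $s=p/(1-p)$, $\theta=2\pi p$ and $q=-s\cos\theta$ are functions of $p$. Let

$$K=A(-q)-A(s),\qquad\Delta=K-4\pi^2p(p-0.164).$$

Then $h=1-p+K/(4\pi^2p)$ and $K>0$. Since $h$ is continuous and exceeds $1-p$, it suffices to prove $\Delta>0$ on $[0.164,1/2]$.

Let $\kappa(s)=4\pi^2s-2(1+s)^3$, which is positive and increasing on $[0.19,1]$. From $s'=(1+s)^2$ we get

$$q'=2\pi s\sin\theta-(1+s)^2\cos\theta,\qquad q''=4\pi(1+s)^2\sin\theta+\kappa(s)\cos\theta,$$

$$K''=A''(-q)\,q'^2+2\psi(-q)\,q''+(1+s)^3\bigl(4\psi(s)-(1+s)A''(s)\bigr).$$

Since $\psi\ge1$, we have $(1+s)A''(s)=2(1-s\psi(s))/(1-s)\le2$. Therefore

$$\Delta''\ge A''(-q)\,q'^2+2\psi(-q)\,q''+2(1+s)^3-8\pi^2.\tag{3}$$

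Direct evaluation gives

$$\Delta(\tfrac14)>0.103,\qquad\Delta'(\tfrac14)<-2.04,\qquad\Delta(\tfrac13)>0.000106,\qquad0<\Delta'(\tfrac13)<0.082.$$

The third value is the delicate one. It equals $\arccos^2(-\frac14)-\frac{\pi^2}9-\frac{4\pi^2}3(\frac13-0.164)\approx3.3250668-1.0966227-2.2283373$.

*The range $[0.164,1/4]$.* Here $\cos\theta\ge0$, $\sin\theta\ge0.85$ and $(1+s)^2\ge1.43$. So $q''\ge15$, and (3) gives $\Delta''\ge-49$. Hence $\Delta(\frac14-\delta)\ge0.103+2.04\delta-24.5\delta^2>0$ for $0\le\delta\le0.086$.

*The range $[1/4,2/5]$.* On a subinterval $[p_1,p_2]$ we have

$$q''\ge Q:=4\pi(1+s(p_1))^2\sin2\pi p_2-\kappa(s(p_2))\,|\cos2\pi p_2|.$$

If $Q>0$ and $q'(p_1)>0$, then $q$ and $q'$ increase on the subinterval. In (3) we may then replace $q''$ by $Q$ and evaluate everything else at $p_1$. This gives the following table. Its middle columns are rounded down, and $q$ and $q'$ are taken at $p_1$.

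| $[p_1,p_2]$ | $q'$ | $A''(-q)$ | $\psi(-q)$ | $Q$ | $\Delta''\ge$ |
|---|---|---|---|---|---|
| $[1/4,\,0.3]$ | 2.094 | 2 | 1.570 | 17.81 | $-10$ |
| $[0.3,\,0.33]$ | 3.191 | 2.499 | 1.718 | 16.30 | $8$ |
| $[0.33,\,1/3]$ | 3.785 | 3.056 | 1.863 | 17.74 | $37$ |
| $[1/3,\,3/8]$ | 3.845 | 3.137 | 1.883 | 9.03 | $8$ |
| $[3/8,\,2/5]$ | 4.475 | 4.734 | 2.218 | 5.10 | $46$ |

We now move outward from $1/3$.

- On $[1/3,2/5]$, the function $\Delta$ is convex and starts with a positive value and a positive slope.
- On $[0.33,1/3]$, we have $\Delta(\frac13-\delta)\ge0.000106-0.082\delta+18.5\delta^2>0$, since the discriminant is negative. Also, $\Delta'(0.33)\le0.082-37/300<-0.04$.
- On $[0.3,0.33]$, the function $\Delta$ is therefore decreasing and positive, and $\Delta'(0.3)\le-0.28$.
- On $[1/4,0.3]$, we have $\Delta(0.3-\delta)\ge\Delta(0.3)+0.28\delta-5\delta^2>0$, since $\delta\le0.05$.

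*The range $[2/5,1/2]$.* Write $p=2/5+\delta$ and $y=1-2p$. Then

$$q=\frac{1-y}{1+y}\cos\pi y\ge\frac{(1-y)(1-5y^2)}{1+y}\ge1-2.4y=0.52+4.8\delta.$$

The second inequality amounts to $y(0.4-2.6y+5y^2)\ge0$, which holds for all $y\ge0$. Since $A$ is convex and decreasing,

$$A(-q)\ge A(-0.52)+9.6\,\psi(-0.52)\,\delta\ge4.484+23.7\delta.$$

From $A'\le-2$ and $s\ge2/3+25\delta/9$ we get $A(s)\le0.708-5.5\delta$. Thus $K\ge3.776+29.2\delta$. The convex function $4\pi^2p(p-0.164)$ lies below its chord on this range, and so it is at most $3.73+29.1\delta$. Hence $\Delta>0$. ∎

**Proof of Theorem 1.** Let $ij\in E$. Since $-\langle u_i,u_j\rangle\ge s$, Lemmas 4, 5, 6 and 3 give

$$\mathbb E\,d_w(S_i,S_j)\ge\sum_vw(v)f(m_v/N,s)\ge\alpha^*\sum_vw(v)U_s(m_v/N)\ge(1-\varepsilon/2)\alpha^*R(s).$$

We have $U_s\ge(1-\varepsilon/2)U_{s^*}$, and hence $R(s)\ge(1-\varepsilon/2)R(s^*)$. Lemmas 2 and 7 give the remaining inequalities. Section 2.2 bounds the running time.

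For independent sets, add $\operatorname{rk}(V)$ coloops of weight zero and truncate the resulting matroid to rank $\operatorname{rk}(V)$. The intersections of the new bases with $V$ are exactly the original independent sets, and distances are preserved. ∎

### 2.2. Time Complexity

Step 1 solves one semidefinite program to accuracy $\varepsilon/2$. Step 2 maximizes a separable concave function over the integer points of $N\cdot P$. The greedy algorithm does this exactly with $N\operatorname{rk}(V)$ unit increments (Federgruen and Groenevelt, 1986). Testing whether an increment is feasible is a matroid partition problem, which is solvable in polynomial time (Schrijver, 2003). In Step 3, each increment requires recomputing one greedy base, so Lemma 4 gives $O(n^3N)$ independence queries.

Steps 1–3 are deterministic. They produce a list of $O(1/\varepsilon)$ bases from which every output set is taken, however large $k$ and $n$ are.

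### 2.3. Special Case: Totally Unimodular Systems

For totally unimodular systems we can construct cyclic lists of length four.

**Theorem 8** *Let $\mathcal S\ne\emptyset$ consist of the sets whose incidence vectors satisfy $Cx\le b$, where the totally unimodular matrix $C$ and the integer vector $b$ are part of the input. Then Problem 1 has a $(3/4-\varepsilon)$-approximation running in time polynomial in the input size and $1/\varepsilon$.*

**Proof** Here $P=\{x\in[0,1]^V: Cx\le b\}$. Run Step 1, and let $\beta=\arccos(-s)/\pi\in[1/2,1]$. Then $f(1/2,s)=\beta$ and $f(1/4,s)=\beta-\beta^2/2$. Let $\bar f$ interpolate $f(\cdot,s)$ linearly at the multiples of $1/4$. It is concave and symmetric about $1/2$.

We claim that $\bar f\ge\frac34U_s$. On $[0,1/4]$, we have $\bar f(p)=2p(1-(1-\beta)^2)\ge\frac34\cdot2p$. On $[1/4,1/2]$, put $y=1-2p$ and $\tau=\min\{(1+s)/2,\,1/(1+y)\}$. Then $U_s(p)=(1-y^2)\tau$ and $\bar f(p)=\beta-\beta^2y$.

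The inequality $\beta\ge0.878(1+s)/2$ of Goemans and Williamson (1995) gives $\beta\ge\frac78\tau$. Since $y\le1/2$, the expression $\beta-\beta^2y$ is increasing in $\beta\in[0,1]$. Therefore

$$\bar f(p)\ge\tfrac78\tau\bigl(1-\tfrac78\tau y\bigr)\ge\tfrac78\tau\,\frac{1+y/8}{1+y}.$$

The right side is at least $\frac34(1-y^2)\tau$ provided that $1-\frac{41}8y+6y^2+6y^3\ge0$. By the tangent bound $y^3\ge\frac3{16}y-\frac1{32}$, this polynomial is at least $\frac{13}{16}-4y+6y^2>0$. This proves the claim.

Maximize $\sum_vw(v)\bar f(x_v)$ over $P$ by linear programming. Rounding its coefficients to rationals causes a loss that we absorb in $\varepsilon$. The objective is linear on each cell of the grid of side $1/4$. By total unimodularity, we can thus find an optimum $x=m/4$ with $m$ integral.

We split $m$ as in Baum and Trotter (1978). For $l\in\{1,2\}$ and an integer vector $\hat m\in2l\cdot P$, the system

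$$\lfloor\hat m/2\rfloor\le z\le\lceil\hat m/2\rceil,\qquad Cz\le lb,\qquad C(\hat m-z)\le lb$$

is totally unimodular and is satisfied by $\hat m/2$. We can therefore find an integer solution $z$, and both $z$ and $\hat m-z$ lie in $l\cdot P$.

Split $m=m'+m''$ in this way, and then split $m'=\mathbf 1_{B_0}+\mathbf 1_{B_2}$ and $m''=\mathbf 1_{B_1}+\mathbf 1_{B_3}$. If $m_v=2$, then $m'_v=m''_v=1$, so the two sets containing $v$ are cyclically consecutive. For the other values of $m_v$ this condition is automatic. Hence $B_0,\dots,B_3$ is a cyclic list for $m$.

Run Step 4 with $N=4$. By Lemmas 5 and 6, every edge has expected distance at least

$$\sum_vw(v)\bar f(m_v/4)\ge\tfrac34R(s)\ge\tfrac34(1-\varepsilon/2)R(s^*).$$

Lemma 2 finishes the proof. ∎

### 2.4. Applications

#### 2.4.1. Trees, Matchings, and Paths

The minimum-cost bases of a matroid are the bases of another matroid. Bipartite matchings with a cardinality bound and paths in acyclic digraphs have standard totally unimodular descriptions. Theorems 1 and 8 therefore give the following.

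**Corollary 9** *For every conflict graph and all nonnegative weights, Problem 1 has a polynomial-time $0.836$-approximation for forests, spanning trees, and minimum spanning trees. It has a $(3/4-\varepsilon)$-approximation for matchings of size at most a given bound in a bipartite graph, for bipartite perfect matchings, and for paths between two given vertices of an acyclic digraph.*

#### 2.4.2. Weighted Sums for Uniformly Dense Matroids

A matroid is *uniformly dense* if the constant vector with entries $p=\operatorname{rk}(V)/n$ lies in its base polytope. Examples are uniform matroids and the graphic matroids of edge-transitive graphs.

**Theorem 10** *Given a uniformly dense matroid and numbers $a_{ij}\ge0$, one can sample bases $S_1,\dots,S_k$ in polynomial time so that the expectation of $\sum_{i<j}a_{ij}|S_i\triangle S_j|$ is at least $0.836$ times the maximum.*

**Proof** We may assume $0<p<1$. For any bases $S_i$, the vectors $u_i=(\mathbf 1_{S_i}-p\mathbf 1)/\sqrt{np(1-p)}$ have unit length. With $\sigma_{ij}=-\langle u_i,u_j\rangle$, they satisfy

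$$|S_i\triangle S_j|=2np(1-p)(1+\sigma_{ij})\le2n\min\{p,1-p\}.$$

Maximizing $\sum_{i<j}2a_{ij}np(1-p)(1+\sigma_{ij})$ over all unit vectors that obey these inequalities is therefore a semidefinite relaxation. Solve it to within a factor $1-\varepsilon$, and run Steps 3 and 4 with $N=n$ and $m_v=\operatorname{rk}(V)$ for all $v$. By Lemma 5, the pair $ij$ has expected distance $nf(p,\sigma_{ij})$.

If $\sigma_{ij}\ge0$, then Lemma 6 and the constraint give $f(p,\sigma_{ij})\ge2\alpha^*p(1-p)(1+\sigma_{ij})$. On $[-1,0]$, the function $f(p,\cdot)$ is concave because $A''$ is positive and decreasing. Its values at the endpoints are $0$ and $2p(1-p)$, so the same inequality holds there. Lemma 7 finishes the proof for a small constant $\varepsilon$. ∎

## 3. Hardness on Approximation

**Theorem 11** *Let $\mathcal S$ consist of the three singletons of a three-element set, with unit weights.*

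1. *Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm approximates $\max\min_{ij\in E}d_w(S_i,S_j)$ within any positive ratio.*
2. *A polynomial-time $\alpha$-approximation for Problem 1 yields a polynomial-time algorithm that, on any 3-colorable graph, properly colors an $\alpha$ fraction of the edges in expectation.*

**Proof** A tuple in $\mathcal S^k$ is an assignment of three colors to the vertices of $H$. A properly colored edge has distance $2$, and any other edge has distance $0$. The deterministic optimum is thus positive exactly when $H$ is 3-colorable, which proves the first statement. If $H$ is 3-colorable, then $\Lambda=2$. An $\alpha$-approximation then colors each edge properly with probability at least $\alpha$, which proves the second. ∎

Austrin et al. (2014) show that, for every $\varepsilon>0$, it is NP-hard to properly color a $16/17+\varepsilon$ fraction of the edges of a 3-colorable graph. Hence no constant ratio above $16/17$ is possible for Problem 1 unless $\mathrm{NP}=\mathrm{RP}$. Moreover, any constant ratio above $\alpha_3=h(1/3)$ would improve the best known algorithm for that coloring problem.

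For the same matroid, the problem in Theorem 10 is Max-3-Cut. Heilman (2026) proves that, under the Unique Games Conjecture, Max-3-Cut is NP-hard to approximate within $\alpha_3+\varepsilon$ for every $\varepsilon>0$. Under that conjecture, Theorem 10 is therefore optimal up to $10^{-5}$. We do not claim the corresponding lower bound for Problem 1. The reduction in Theorem 11 needs 3-colorable instances, and the conjecture does not supply perfect completeness.

## 4. Concluding Remarks

For every weighted matroid and every conflict graph, the minimum expected distance can be approximated within $0.836$. This is within $10^{-5}$ of the best ratio known for the three-element matroid of rank one.

Three questions remain. The first is whether the ratio $\alpha_3$ itself is achievable for all matroids. The second is whether Theorem 8 can be raised to $0.836$, at least for bipartite matchings. The third concerns edges with individual target distances. Our algorithm gives every $S_i$ the same marginal probabilities, and individual targets appear to require different marginals at different vertices.
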